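# Approximation of Dynamical Systems by Recurrent Neural Networks with Uniform Connections

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We prove that a continuous time recurrent neural network can approximate any dynamical system without any adjustment of its recurrent weights. Consider logistic hidden units with no biases, each of which either excites all hidden units with weight +1 or inhibits them all with weight −1. For any n-dimensional system, the numbers of such units and their time constants can be chosen so that n output units, each pooling a subset of them, reproduce the trajectories with any precision. The time constants can be taken from any prescribed interval, however short. The approximation holds for an open set of initial states and on every time window of a given length, however late. The idea of the proof is to let resonances between the frequencies of the common input play the role of connections. We also classify all patterns of connection between two populations: each one either forces convergence to equilibria or is universal.*

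**Keywords**—Approximation, Continuous time recurrent neural network, Dynamical system, Time constant, Rank one connection, Excitation and inhibition, Resonance.

## 1. INTRODUCTION

A recurrent network has two kinds of parameters. The weights describe its connections, while the time constants and biases describe its individual units. The capability of the network is usually attributed to the weights. Funahashi and Nakamura (1993) gave all units one time constant and proved that, with suitable weights, the network reproduces the finite time trajectories of any dynamical system. Their weights come from a feedforward approximation of the vector field (Cybenko, 1989; Funahashi, 1989). The theorem has been extended to time-varying systems (Li, Ho, & Chow, 2005) and to other types of unit (Hasani et al., 2018), and Vakulenko (2000) realized prescribed dynamics on attracting invariant manifolds.

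Other results limit what simple connections can do. With a common time constant, a weight matrix of rank $R$ confines the long-term dynamics to $R$ dimensions, and this rank suffices for every $R$-dimensional system (Mastrogiuseppe & Ostojic, 2018; Beiran et al., 2021). Symmetric connections, among others, force convergence to equilibria (Cohen & Grossberg, 1983; Hopfield, 1984; Hirsch, 1989).

Two earlier theorems leave the weights of a network fixed. Maass, Joshi, and Sontag (2007) showed that a fixed circuit with distinct time constants becomes universal under scalar feedback, provided that the feedback may be an arbitrary nonlinear function of the whole state. Williams et al. (2024) proved finite time universality of discrete time networks with random weights and adjustable biases, by switching off all units outside a subnetwork that happens to have the right weights. The target is stored in the feedback law in the first case, and in the selected connections in the second. The benefit of unequal time constants has also been studied numerically (Perez-Nieves et al., 2021; Abulikemu, Suckling, & Mamalakis, 2026).

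We ask how much structure the connections really need. We prove that the conclusion of Funahashi and Nakamura holds, and continues to hold on all later time windows, for networks in which **all hidden units receive the same scalar signal**. The recurrent weight matrix has rank one and entries $\pm1$, there are no biases, and the time constants may differ by as little as we please. We then determine exactly which patterns of connection between two populations are universal.

Two ideas in the proof have precedents. Fiedler and Poláčik (1990) used pole assignment by a rank one term to produce complicated dynamics in a parabolic equation. Hoppensteadt and Izhikevich (1999) observed that oscillators sharing a common medium can be connected selectively through their frequencies, with an external signal supplying the connections. Our units are not oscillators and there is no external signal, so the network must generate both the oscillations and their interactions.

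## 2. RECURRENT NEURAL NETWORKS WITH UNIFORM CONNECTIONS

Our networks have $N$ hidden units with internal states $h_i$ and $n$ output units with internal states $u_r$:

$$\dot h_i=-\frac{h_i}{\tau_i}+\sum_{j=1}^N w_{ij}\sigma(h_j)+I_i,\qquad \dot u_r=-\frac{u_r}{\tau}+\sum_{j=1}^N w'_{rj}\sigma(h_j). \tag{1}$$

The time constants $\tau_i,\tau$ are positive and the biases $I_i$ are constant. The function $\sigma$ is a $C^1$-sigmoid, that is, a bounded, nonconstant, nondecreasing $C^1$-function. The main example is the logistic function $\sigma(x)=1/(1+e^{-x})$.

We call the network *uniform* if there are signs $e_j=\pm1$ and sets $S_r\subset\{1,\dots,N\}$ for which it takes the form

$$\dot h_i=-\frac{h_i}{\tau_i}+\sum_{j=1}^N e_j\sigma(h_j),\qquad \dot u_r=-\frac{u_r}{\tau}+\sum_{j\in S_r}e_j\sigma(h_j). \tag{2}$$

Its hidden dynamics is completely specified by two lists of time constants, one for the excitatory units and one for the inhibitory units.

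Let $J=(J_{pq})$ be a real $2\times2$ matrix. We say that network (1) has *pattern* $J$ if its hidden units are divided into two populations and, for some $w>0$, the weight from every unit of population $q$ to every unit of population $p$ is $wJ_{pq}$. The time constants, biases and output weights are free. This is the architecture of Wilson and Cowan (1972), with units that need not be identical. Patterns for more populations are defined in the same way.

## 3. APPROXIMATE REALIZATION THEOREMS

Let $D\subset\mathbf R^n$ be open, $F:D\to\mathbf R^n$ a $C^1$-mapping, $K\subset D$ compact, and $T>0$. Suppose that the solution $\phi_t(x)$ of $\dot x=F(x)$ exists on $[0,T]$ for every initial value $x\in K$.

We say that a network *realizes $(F,K,T)$ within $\varepsilon$* if there are an open set $U$ of states $(u,h)$ and an affine mapping $x\mapsto Bx+\theta$ such that:

(i) $(x,Bx+\theta)\in U$ for every $x\in K$;

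(ii) for every solution starting in $U$ and **every** $t_0\ge0$ with $u(t_0)\in K$,

$$\max_{0\le t\le T}\,|u(t_0+t)-\phi_t(u(t_0))|<\varepsilon. \tag{3}$$

A class of networks is *universal* if it contains such a network for all $n,F,K,T$ and $\varepsilon>0$.

The case $t_0=0$ gives the conclusion of Funahashi and Nakamura (1993). If $\phi_T(K)\subset\operatorname{int}K$, as for a trapping region of a periodic or chaotic attractor, and $\varepsilon$ is small, then $u(0)\in K$ implies $u(kT)\in K$ for all $k$. The output then follows the system, window after window, for all time.

**THEOREM 1.** *Let $\sigma$ be the logistic function and let $0<\tau_-<\tau_+$. The uniform networks all of whose time constants lie in $(\tau_-,\tau_+)$ form a universal class.*

Both remaining differences between the units are needed. If the $\tau_i$ in (2) are equal, then $h_i-h_j\to0$ and the limiting hidden dynamics is one-dimensional. If the signs are equal, the weights are symmetric and every solution approaches the set of equilibria.

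**THEOREM 2.** *Let $\sigma$ be any $C^1$-sigmoid. If*

$$J_{12}J_{21}<0\quad\text{and}\quad\max\{J_{11},J_{22}\}>0, \tag{4}$$

*then the networks of pattern $J$ form a universal class.*

**THEOREM 3.** *Let $\sigma$ be the logistic function. If (4) fails, then every solution of every network of pattern $J$ approaches the set of equilibria, and the class is not universal.*

Thus, for two logistic populations, a pattern that permits one sustained oscillation permits every dynamical system. We also obtain the following consequences.

**COROLLARY 1.** *Every continuous curve $[0,T]\to\mathbf R^n$ is a uniform limit of trajectories $u(t)$ of uniform logistic networks with time constants in $(\tau_-,\tau_+)$.*

**COROLLARY 2.** *For any $C^1$-sigmoid and any number of populations, a pattern $J$ is universal if $J_{pp}>0$ and $J_{pq}J_{qp}<0$ for some $p\ne q$.*

## 4. PRELIMINARY 1

We first prove four lemmas on approximation and interpolation. We write $\mathrm i=\sqrt{-1}$.

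**LEMMA 1.** *The finite sums $\sum_q e_q/(\theta_q+B_q\cdot s)$, with $e_q=\pm1$, $\theta_q>0$ and $B_q\in(0,\infty)^d$, are dense in the continuous functions of $s$ on any compact subset of $[0,\infty)^d$.*

*Proof.* These sums form a linear space, since a positive factor can be absorbed in the denominator. Let a signed measure $\mu$ annihilate this space. Differentiating $\int(1+B\cdot s)^{-1}d\mu=0$ repeatedly in $B$ and letting $B\to0$, we find that all moments of $\mu$ vanish. Hence $\mu=0$, and the Hahn–Banach theorem applies. Q.E.D.

**LEMMA 2.** *Let $\Omega=-\Omega$ be a finite nonempty subset of $\mathbf R\setminus\{0\}$. For each positive $\omega\in\Omega$, let complex numbers $\ell_\omega\ne0$ and $k_\omega$ be given. Then there are $m>|\Omega|$, distinct positive numbers $\lambda_1,\dots,\lambda_m$, and positive numbers $\mu_1,\dots,\mu_{m-|\Omega|}$ such that*

$$\chi(s)=\frac{\prod_{\omega\in\Omega}(s-\mathrm i\omega)\prod_l(s+\mu_l)}{\prod_k(s+\lambda_k)} \tag{5}$$

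*satisfies $\chi'(\mathrm i\omega)=\ell_\omega$ and $\chi''(\mathrm i\omega)=6k_\omega$ for these $\omega$.*

*Proof.* Put $R(s)=\prod(s+\mu_l)/\prod(s+\lambda_k)$. The conditions prescribe $R(\mathrm i\omega)\neq0$ and $R'(\mathrm i\omega)/R(\mathrm i\omega)$. So it suffices to give $\sum_l\Psi(\mu_l)-\sum_k\Psi(\lambda_k)$ an arbitrary value, where

$$\Psi(\lambda)=\big(\log(\lambda+\mathrm i\omega),\ (\lambda+\mathrm i\omega)^{-1}\big)_{\omega>0}\in\mathbf C^{|\Omega|}=\mathbf R^d,\qquad d=2|\Omega|.$$

A nonzero real linear functional applied to $\Psi'(\lambda)$ gives a rational function with a pole at some $\pm\mathrm i\omega$, which cannot vanish for all $\lambda>0$. Hence there is $x^0\in(0,\infty)^d$ for which $\Psi'(x^0_1),\dots,\Psi'(x^0_d)$ is a basis. The mapping $S(x)=\sum_j\Psi(x_j)$ is a local diffeomorphism at $x^0$.

Choose $|\Omega|$ distinct positive numbers as the first $\lambda_k$, and let $V$ be the vector that remains to be produced. If the integer $M$ is large, then for every $x$ near $x^0$ there is $x'\in(0,\infty)^d$ with $S(x')-S(x)=V/M$. Take $M$ such points $x$, all of whose coordinates differ from each other and from the numbers already chosen. Use their coordinates as the remaining $\lambda_k$, and those of the points $x'$ as the $\mu_l$. Q.E.D.

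The next lemma exchanges real coefficients for small displacements of time constants. A related device occurs in approximation by unit charges (Korevaar, 1964). Let $\sigma$ be logistic and fix $R>0$. For $z$ in the ball $\mathcal Z=\{z\in L^\infty(0,\infty):\|z\|_\infty\le R\}$ and $\lambda>0$, put

$$\hat z(\lambda)=\int_0^\infty e^{-\lambda s}z(s)\,ds,\qquad \sigma_\lambda(z)=\sigma(\hat z(\lambda)).$$

Thus $\sigma_\lambda(z)$ is the output of a unit with time constant $1/\lambda$ and input history $z$.

**LEMMA 3.** *Let $\Lambda\subset(0,\infty)$ be a nonempty open interval. Every function*

$$c_0+\sum_{k=1}^m c_k\big(\sigma_{\alpha_k}-\tfrac12\big)\qquad(c_0\in\mathbf Z,\ c_k\in\mathbf R,\ \alpha_k>0)$$

*is a uniform limit on $\mathcal Z$ of finite sums $\sum_j e_j\sigma_{\lambda_j}$ with $e_j=\pm1$ and $\lambda_j\in\Lambda$.*

*Proof.* The mapping $\lambda\mapsto\sigma_\lambda$ is real analytic from $(0,\infty)$ to the Banach space of bounded functions on $\mathcal Z$. Indeed, the $k$-th Taylor coefficient of $\hat z$ at $\lambda_0$ is bounded by $R/\lambda_0^{k+1}$. So $|\operatorname{Im}\hat z(\lambda)|\le1$ on a complex neighborhood of $\lambda_0$ independent of $z$, while $\sigma$ is bounded and holomorphic on the strip $|\operatorname{Im}x|<2$.

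The closure $\mathcal G$ of the set of finite sums is an additive group. For $\lambda\in\Lambda$ and $t\in\mathbf R$ it contains

$$t\,\partial_\lambda\sigma_\lambda=\lim_{M\to\infty}M(\sigma_{\lambda+t/M}-\sigma_\lambda).$$

So it contains the closed linear span $V$ of these derivatives. By analyticity, a continuous linear functional that vanishes on $V$ vanishes on $\partial_\lambda\sigma_\lambda$ for all $\lambda>0$. Hence $\sigma_\alpha-\sigma_\lambda\in V$ for all $\alpha,\lambda>0$. Letting $\lambda\to\infty$ gives $\sigma_\alpha-\frac12\in V$. Finally, $\frac12=\sigma_\lambda-(\sigma_\lambda-\frac12)\in\mathcal G$, where $\lambda\in\Lambda$. Q.E.D.

Now let $\sigma$ be any $C^1$-sigmoid. For continuous $\psi$ of compact support, put $\sigma^\psi(y)=\int\sigma(y+\theta)\psi(\theta)\,d\theta$. Call a function $g$ *admissible* if, given a compact interval and a tolerance, for every sufficiently small $w>0$ there is a finite sum $\mathrm{const}+w\sum_j\sigma(y+\theta_j)$ that approximates $g$ on that interval within that tolerance.

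**LEMMA 4.** *(a) On any compact interval, the linear combinations of translates of $\sigma$ are dense in the continuous functions, and so are the functions $\sigma^\psi$.*

*(b) Put $\Delta=\sigma(\infty)-\sigma(-\infty)$. If $c\ge\Delta\max|\psi|$, then $\sigma^\psi(y)+cy$ is admissible.*

*Proof.* (a) If a compactly supported measure $\mu$ annihilates all translates, then $\int\sigma'(y+\theta)\,d\mu(y)=0$ for all $\theta$. Since $\sigma'$ is integrable and has nonzero integral, the Fourier transform of $\mu$ vanishes near $0$. It is entire, so $\mu=0$. Moreover, each translate is a locally uniform limit of functions $\sigma^\psi$.

(b) For large $\Theta$, the density $\psi+(c/\Delta)1_{[-\Theta,\Theta]}$ is nonnegative. Its integral against $\sigma(y+\theta)$ tends locally uniformly, up to additive constants, to $\sigma^\psi(y)+cy$, because $\sigma(y+\Theta)-\sigma(y-\Theta)\to\Delta$. For fixed $\Theta$, approximate this density weakly by point masses of size $w$. Q.E.D.

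## 5. PRELIMINARY 2

We shall pass from the given system to a network through several intermediate systems. This section describes the property preserved at each passage.

Fix $F,K,T,\varepsilon$. The trajectories of duration $T$ from $K$ fill a compact subset of $D$. Changing $F$ away from this set, we may assume that $F$ is $C^1$ on $\mathbf R^n$ and that $F(x)=-x$ for large $|x|$. Let $L$ be a Lipschitz constant of $F$, and put

$$\varepsilon_1=\frac{\varepsilon}{(T+3)e^{L(T+1)}}.$$

Consider a $C^1$ system $\dot Z=G(Z)$ on a Euclidean space whose state has a distinguished component $u\in\mathbf R^n$. We call it a *model* if there are a compact set $C$ and an affine mapping $E$ such that:

(M1) every solution with $Z(0)\in C$ exists on $[0,1]$, and $Z(1)\in\operatorname{int}C$;

(M2) these solutions satisfy $|u(t)-\phi_t(u(0))|<\varepsilon_1$ on $[0,1]$;

(M3) for $x\in K$, the point $E(x)$ lies in $\operatorname{int}C$ and has $u$-component $x$.

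**LEMMA 5.** *For every model there are $\gamma>0$ and a compact set $C^+$ with the following property. Suppose that a $C^1$-curve starts in $C$ and satisfies $|\dot Z-G(Z)|\le\gamma$ whenever $Z\in C^+$. Then, as long as it is defined, it stays in $C^+$ and satisfies*

$$Z(k+1)\in\operatorname{int}C,\qquad |u(k+t)-\phi_t(u(k))|<\varepsilon_1\qquad(k=0,1,\dots;\ 0\le t\le1). \tag{6}$$

*If it is defined for all $t\ge0$, then (3) holds for every $t_0\ge0$.*

*Proof.* Let $C^+$ be a compact neighborhood of the union of the solution arcs of duration 1 from $C$. By compactness, (M1) and (M2) hold with a uniform margin. For small $\gamma$, Gronwall's inequality keeps the curve in $C^+$ and within this margin of the true solution on $[0,1]$. Induction gives (6).

Let $k=\lfloor t_0\rfloor$. Adding the errors in (6), we get

$$|u(k+s)-\phi_s(u(k))|<(T+2)e^{L(T+1)}\varepsilon_1\qquad(0\le s\le T+1).$$

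Also $|\phi_t(u(t_0))-\phi_{t+t_0-k}(u(k))|\le e^{LT}\varepsilon_1$ for $0\le t\le T$. These two inequalities give (3). Q.E.D.

In particular, a $C^1$ system that is uniformly close enough to a model on $C^+$ is a model.

**LEMMA 6.** *Let $(G,C,E)$ be a model with flow $\Phi_t$. Consider a sequence of $C^1$ systems with states $(Z,Y)$, a closed ball $C'$ in the $Y$-space, and linear isometries $R_k(t)$ of the $Z$-space that preserve $C$ and the component $u$. Suppose that, for large $k$, all solutions of the $k$-th system from $C\times C'$ exist on $[0,1]$ and have $Y(1)\in\operatorname{int}C'$. Suppose also that*

$$Z(t)-R_k(t)\Phi_t(Z(0))\to0\qquad(k\to\infty)$$

*uniformly in these solutions and in $t\in[0,1]$. Then, for large $k$, the $k$-th system is a model with compact set $C\times C'$.*

*Proof.* The isometries preserve the uniform margins in (M1) and (M2). For (M3), append the center of $C'$ to $E(x)$. Q.E.D.

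The following is a version of the theorem of Tikhonov (1952).

**LEMMA 7.** *Consider $\dot Z=g(Z,Y,\eta)$, $\eta\dot Y=k(Z,Y,\eta)$, where $g,k$ are $C^1$ and $k(Z,Y,0)=M(Z)Y+b(Z)$. Suppose that $\langle M(Z)Y,Y\rangle\le-c|Y|^2$ for a fixed inner product and a constant $c>0$. Put $Y_*=-M^{-1}b$. If $\dot Z=g(Z,Y_*(Z),0)$ is a model with compact set $C$, then for small $\eta>0$ the full system is a model with compact set $C\times C'$, where $C'$ is a ball centered at $0$.*

*Proof.* Choose $C'$ with $Y_*(C)\subset\operatorname{int}C'$. Put $\tilde Y=Y-Y_*(Z)$, and let $r$ bound $|\tilde Y|$ on $C\times C'$. While $Z\in C^+$ and $|\tilde Y|\le r+1$, we have $\eta\dot{\tilde Y}=M(Z)\tilde Y+O(\eta)$, and hence

$$|\tilde Y(t)|\le re^{-ct/\eta}+O(\eta).$$

The right side has integral $O(\eta)$ over $[0,1]$. By Gronwall's inequality, $Z$ differs from the reduced solution by $O(\eta)$. For small $\eta$ the provisional bounds therefore hold throughout $[0,1]$, and $Y(1)\in\operatorname{int}C'$. Apply Lemma 6 with the identity as isometry. Q.E.D.

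## 6. PROOF OF THE THEOREMS

*Proof of Theorem 1.* Fix $\tau\in(\tau_-,\tau_+)$. Steps 1 and 2 encode the given system in amplitudes of oscillations. Step 3 obtains the required interactions from cubic resonances. Step 4 produces these resonances in a network with one common input and real coefficients, and Step 5 removes the coefficients. The parameters of each step are fixed before the next step begins.

**Step 1.** Consider the system

$$\dot x=F(x),\qquad \rho\dot p=-p+F(x)+\frac x\tau,\qquad \dot u=-\frac u\tau+p. \tag{7}$$

Take a large closed ball $\mathcal B$ centered at $0$, with $K\subset\operatorname{int}\mathcal B$ and $F(x)=-x$ near its boundary. Take $R_0>\max_{\mathcal B}|F(x)+x/\tau|$. The variable $\tilde u=u-x+\rho p$ satisfies $\tau\dot{\tilde u}=-\tilde u+\rho p$. Hence the flow maps

$$C=\{x\in\mathcal B,\ |p|\le R_0,\ |\tilde u|\le2\rho R_0\}$$

into its interior at every positive time. On $C$ we have $|u-x|\le3\rho R_0$. Choose $\rho>0$ with $3\rho R_0(1+e^L)<\varepsilon_1$. Then (7) is a model, with $E(x)=(x,0,x)$.

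Write $\xi=(x,p)\in\mathbf R^{2n}$, and write the first two equations of (7) as $\dot\xi=f(\xi)$. Let $C^+$ and $\gamma$ be given by Lemma 5.

**Step 2.** We represent $\xi$ by complex amplitudes $X_1,\dots,X_{2n}$ through

$$\xi_j=(|X_j|^2-1)/\kappa.$$

Choose $\kappa>0$ so small that $\kappa|\xi_j|\le\frac12$ on $C^+$ and that, for every $x\in K$, the values

$$X_r=1+\kappa x_r/2,\qquad X_{n+r}=1,\qquad u_r=x_r\qquad(r=1,\dots,n) \tag{8}$$

give a point $(\xi,u)\in\operatorname{int}C$.

Apply Lemma 1 in the variables $s_l=(1+\kappa\xi_l)^2$. It gives finitely many indices $q$, each with a target $j(q)\in\{1,\dots,2n\}$, a sign $e_q$, and positive numbers $\theta_q,B_{ql}$, such that the vector field with components

$$\frac{2(1+\kappa\xi_j)}{\kappa}\sum_{q:\,j(q)=j}\frac{e_q}{\theta_q+\sum_lB_{ql}(1+\kappa\xi_l)^2} \tag{9}$$

is within $\gamma/2$ of $f$ on $C^+$.

Choose positive numbers $\omega_1,\dots,\omega_{2n}$ and $\nu_q$, jointly linearly independent over $\mathbf Q$, with every $\nu_q$ larger than every $\omega_j$. Consider

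$$\begin{aligned}
\dot X_j&=\Big(\sum_{q:\,j(q)=j}\frac{e_q|P_q|^4}{\theta_q+\sum_lB_{ql}|X_l|^4}+\frac{|X_j|^2}{2\mathrm i\omega_j}\Big)X_j,\\
\dot P_q&=\Big(1-|P_q|^4+\frac{|P_q|^2}{2\mathrm i\nu_q}\Big)P_q,
\end{aligned}\tag{10}$$

together with

$$\dot u_r=-\frac{u_r}\tau+\frac{|X_{n+r}|^2-1}{\kappa}. \tag{11}$$

The imaginary terms in (10) do not affect the moduli, and each $|P_q|$ near 1 moves monotonically toward 1. When all $|P_q|=1$, the variable $\xi$ obeys the vector field (9). So, for small $r_0>0$, the conditions $\big||P_q|-1\big|\le r_0$ imply that $(\xi,u)$ satisfies (7) with error at most $\gamma$ on $C^+$. By Lemma 5, system (10), (11) is a model with compact set

$$C_1=\{(\xi,u)\in C,\ \big||P_q|-1\big|\le r_0\text{ for all }q\}.$$

Its affine mapping is given by (8) and $P_q=1$.

**Step 3.** Put $\zeta_q=\omega_{j(q)}+2\nu_q$. Let $\Omega$ consist of the frequencies in the following table and their negatives. To each frequency we attach a complex variable $a_\omega$ and constants $\ell_\omega,\beta_\omega$. The positive numbers $\Gamma_q,\Gamma_{ql},\eta$ are chosen below.

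| Type | $\omega$ | $a_\omega$ | $\ell_\omega$ | $\beta_\omega$ |
|---|---|---|---|---|
| main | $\omega_j$ | $X_j$ | $1$ | $0$ |
| main | $\nu_q$ | $P_q$ | $1$ | $1$ |
| auxiliary | $3\nu_q$ | $Q_q$ | $\eta$ | $-1/\eta$ |
| auxiliary | $\zeta_q$ | $H_q$ | $e_q\eta$ | $-\Gamma_q/\eta$ |
| auxiliary | $\zeta_q+2\omega_l$ | $W_{ql}$ | $e_q\eta$ | $-\Gamma_{ql}/\eta$ |

Set $k_{\nu_q}=4\mathrm i\nu_q$, and $k_\omega=0$ for the other positive frequencies. All quantities at $-\omega$ are the complex conjugates of those at $\omega$. Consider the *resonant system*

$$\dot a_\omega=\beta_\omega a_\omega+\frac1{\ell_\omega}\Bigg(\sum_{\substack{2\omega'+\omega''=\omega\\ \omega'\ne\omega''}}\frac{\ell_{\omega'}\,a_{\omega'}^2a_{\omega''}}{\mathrm i(\omega'-\omega'')}+\sum_{3\omega'=\omega}k_{\omega'}a_{\omega'}^3\Bigg), \tag{12}$$

where all frequencies belong to $\Omega$. We show that (12), (11) is a model.

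In the first sum, a term with auxiliary $\omega'$ carries the factor $\eta$. The terms with main $\omega'$ come from pairs of elements of $\Omega$ that differ by twice a main frequency. By rational independence, these pairs are

$$\{-\omega_j,\omega_j\},\quad\{-\nu_q,\nu_q\},\quad\{\nu_q,3\nu_q\},\quad\{\omega_{j(q)},\zeta_q\},\quad\{\zeta_q,\zeta_q+2\omega_l\}$$

and their negatives. The second sum occurs only for $\omega=\pm3\nu_q$. Therefore (12) reads

$$\begin{aligned}
\dot X_j&=\frac{|X_j|^2X_j}{2\mathrm i\omega_j}+\sum_{q:\,j(q)=j}\frac{\mathrm i\bar P_q^2H_q}{\nu_q+\zeta_q}+O(\eta),\\
\dot P_q&=P_q+\frac{|P_q|^2P_q}{2\mathrm i\nu_q}+\frac{\mathrm i\bar P_q^2Q_q}{4\nu_q}+O(\eta),\\
\eta\dot Q_q&=-Q_q+4\mathrm i\nu_qP_q^3+O(\eta),\\
\eta\dot H_q&=-\Gamma_qH_q-\frac{\mathrm ie_qP_q^2X_{j(q)}}{\nu_q-\omega_{j(q)}}+\sum_l\frac{\mathrm ie_q\bar X_l^2W_{ql}}{\zeta_q+3\omega_l}+O(\eta),\\
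\eta\dot W_{ql}&=-\Gamma_{ql}W_{ql}+\frac{\mathrm ie_qX_l^2H_q}{\zeta_q-\omega_l}+O(\eta).
\end{aligned}\tag{13}$$

Each $O(\eta)$ is $\eta$ times a fixed polynomial in the variables and their conjugates.

At $\eta=0$, the right sides of the last three equations are affine in $(Q,H,W)$. Give these variables the squared norm

$$\sum_q\Big(|Q_q|^2+|H_q|^2+\sum_l\frac{\zeta_q-\omega_l}{\zeta_q+3\omega_l}|W_{ql}|^2\Big).$$

The coupling between $H_q$ and $W_{ql}$ is skew for this norm, because $\mathrm i(\bar H_q\bar X_l^2W_{ql}+H_qX_l^2\bar W_{ql})$ is purely imaginary. Thus the inequality required in Lemma 7 holds for all $X$.

Put $\pi_q=(\nu_q+\zeta_q)(\nu_q-\omega_{j(q)})>0$, and choose

$$\Gamma_q=\frac{\theta_q}{\pi_q},\qquad \Gamma_{ql}=\frac{\pi_q}{B_{ql}(\zeta_q-\omega_l)(\zeta_q+3\omega_l)}.$$

Setting the last three right sides equal to zero at $\eta=0$ and eliminating $W_{ql}$, we obtain

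$$Q_q=4\mathrm i\nu_qP_q^3,\qquad H_q=-\frac{\mathrm ie_q(\nu_q+\zeta_q)P_q^2X_{j(q)}}{\theta_q+\sum_lB_{ql}|X_l|^4}.$$

Substitution in the first two equations of (13) gives exactly (10). By Lemma 7, we can fix $\eta>0$ so that (12), (11) is a model. Its compact set $C_2=C_1\times C'$ is invariant under independent rotations of the phases of the $a_\omega$ with $\omega>0$.

**Step 4.** We now construct a model of the form

$$\dot y_k=-\alpha_ky_k+c_0^*+\sum_{l=1}^m c_l^*\tanh y_l,\qquad \dot u_r=-\frac{u_r}\tau+\sum_{l=1}^m d_{rl}^*\tanh y_l, \tag{14}$$

with distinct $\alpha_k>0$ and an integer $c_0^*$.

*Choice of coefficients.* Apply Lemma 2 to the data $\Omega,\ell_\omega,k_\omega$ of Step 3. The partial fraction expansion of (5) is $\chi(s)=1-\sum_kc_k/(s+\lambda_k)$, with real $c_k$. Its second divided differences are

$$\chi[s_1,s_2,s_3]=-\sum_k\frac{c_k}{(s_1+\lambda_k)(s_2+\lambda_k)(s_3+\lambda_k)}. \tag{15}$$

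Since $\chi$ vanishes on $\mathrm i\Omega$, this expression is **zero** at any three distinct points of $\mathrm i\Omega$. At repeated points, with $\omega'\ne\omega''$ in $\Omega$, we have

$$\chi[\mathrm i\omega',\mathrm i\omega',\mathrm i\omega'']=\frac{\ell_{\omega'}}{\mathrm i(\omega'-\omega'')},\qquad \chi[\mathrm i\omega',\mathrm i\omega',\mathrm i\omega']=3k_{\omega'}. \tag{16}$$

Let $A_0\ge1$, and let $\delta>0$ be small. Put

$$b_\omega=\beta_\omega-\frac{A_0^2\,\chi[0,0,\mathrm i\omega]}{\ell_\omega},\qquad s_\omega=\mathrm i\omega+\delta^2b_\omega.$$

Replace the zeros $\mathrm i\omega$ in (5) by $s_\omega$. The resulting function is $\chi_\delta(s)=1-\sum_kc_k(\delta)/(s+\lambda_k)$, with real coefficients $c_k(\delta)=c_k+O(\delta^2)$.

For each $r$, choose real numbers $d_{rk}$ satisfying

$$\sum_k\frac{d_{rk}}{\lambda_k}=0,\qquad \sum_k\frac{d_{rk}}{\lambda_k^3}=\frac3{\kappa A_0^3},\qquad \sum_k\frac{d_{rk}}{\lambda_k(\lambda_k^2+\omega^2)}=\begin{cases}-\dfrac1{2\kappa A_0},&\omega=\omega_{n+r},\\[4pt]0,&\text{otherwise},\end{cases} \tag{17}$$

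where $\omega$ runs over the positive elements of $\Omega$. These equations are independent: a nontrivial linear combination of $1$, $1/s$ and the $1/(s+\omega^2)$ has at most $|\Omega|/2+1<m$ zeros, so it cannot vanish at all the points $\lambda_k^2$. A fixed right inverse gives a solution with $d_{rk}=O(1/A_0)$.

In (14), set

$$\alpha_k=\frac{\lambda_k}{\delta^2},\qquad c_0^*=\frac{A_0\chi_\delta(0)}\delta,\qquad c_k^*=\frac{c_k(\delta)}{\delta^2},\qquad d_{rk}^*=\frac{d_{rk}}{\delta^3}.$$

*The hidden variables.* We use the method of averaging (see Sanders, Verhulst, & Murdock, 2007), with $A_0$ fixed and $\delta\to0$. The substitution $y_k=\delta(A_0/\lambda_k+v_k)$ gives

$$\dot v=\delta^{-2}M_\delta v+\mathcal N\mathbf 1,\qquad \mathcal N=\delta^{-3}\sum_kc_k(\delta)(\tanh y_k-y_k). \tag{18}$$

Here $\mathbf 1$ is the column of ones, and $M_\delta=-\operatorname{diag}(\lambda_k)+\mathbf 1\,{}^tc(\delta)$.

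The characteristic polynomial of $M_\delta$ is $\chi_\delta(s)\prod(s+\lambda_k)$, so its eigenvalues are the $s_\omega$ and the $-\mu_l$. For $s_\omega$, a right eigenvector is $(1/(s_\omega+\lambda_k))_k$ and a left eigenvector is $(c_k(\delta)/(s_\omega+\lambda_k))_k$. Their product is $\chi_\delta'(s_\omega)$, and the product of the left eigenvector with $\mathbf 1$ is 1. Write

$$v_k=\sum_{\omega\in\Omega}\frac{A_\omega}{s_\omega+\lambda_k}+Y_k,$$

where $Y$ belongs to the spectral subspace of the eigenvalues $-\mu_l$. Then

$$\dot A_\omega=\Big(\frac{\mathrm i\omega}{\delta^2}+b_\omega\Big)A_\omega+\frac{\mathcal N}{\chi_\delta'(s_\omega)},\qquad \dot Y=\delta^{-2}M_\delta Y+O(|\mathcal N|). \tag{19}$$

Identify this spectral subspace with its limit at $\delta=0$ by spectral projection. Give it an inner product for which $M_0$ is strictly dissipative. Then so is $M_\delta$, uniformly for small $\delta$.

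Consider initial states with $((A_\omega),u)\in C_2$ and $|Y|\le1$, and put $a_\omega=e^{-\mathrm i\omega t/\delta^2}A_\omega$. Suppose provisionally that $|Y|\le2$ and that $a$ is within distance 1 of the solution of (12) with the same initial value. Then $\mathcal N$ and $\dot a$ are bounded on $[0,1]$, and

$$|Y(t)|\le e^{-ct/\delta^2}+O(\delta^2) \tag{20}$$

for some $c>0$. By (15) and $\tanh y=y-y^3/3+O(y^5)$,

$$\mathcal N=\frac13\sum_{\omega',\omega'',\omega'''\in\Omega\cup\{0\}}\chi[\mathrm i\omega',\mathrm i\omega'',\mathrm i\omega''']\,A_{\omega'}A_{\omega''}A_{\omega'''}+O(\delta^2+|Y|).$$

In the equation for $a_\omega$, a term with $\omega'+\omega''+\omega'''\ne\omega$ is a monomial in $a$ times an exponential whose frequency is a nonzero multiple of $\delta^{-2}$. Integration by parts shows that its integral over $[0,t]$ is $O(\delta^2)$. By (20), the same is true of the remainder.

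It remains to collect the terms with $\omega'+\omega''+\omega'''=\omega$. Every element of $\Omega$ is an integer combination of the $\omega_j$ and $\nu_q$ with odd coefficient sum, so no such term has exactly one zero frequency. The three terms with two zero frequencies change $b_\omega$ into $\beta_\omega$. Terms with three distinct nonzero frequencies vanish. By (16) and $\chi'_\delta(s_\omega)=\ell_\omega+O(\delta^2)$, the remaining terms give the two sums in (12), up to $O(\delta^2)$.

Gronwall's inequality now shows that $a$ differs from the solution of (12) by $O(\delta^2)$. For small $\delta$ the provisional bounds thus hold on all of $[0,1]$, and $|Y(1)|<1$.

*The output variables.* Apart from $-\lambda_kv_k/\delta^2$, the $k$-th component of the right side of (18) does not depend on $k$. So the first condition in (17) shows that $\varrho_r=\sum_kd_{rk}v_k/\lambda_k$ satisfies $\dot\varrho_r=-\delta^{-2}\sum_kd_{rk}v_k$. By the same condition, the input to the $r$-th output unit is

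$$-\dot\varrho_r-\frac13\sum_kd_{rk}\Big(\frac{A_0}{\lambda_k}+v_k\Big)^3+O(\delta^2). \tag{21}$$

No three elements of $\Omega$ have sum zero. The nonoscillating part of the cubic term is therefore

$$-\frac13\sum_kd_{rk}\Big(\frac{A_0^3}{\lambda_k^3}+6A_0\sum_{\omega>0}\frac{|a_\omega|^2}{\lambda_k(\lambda_k^2+\omega^2)}\Big)=\frac{|a_{\omega_{n+r}}|^2-1}\kappa,$$

which is the input in (11). The rest of the cubic term contributes $O(\delta^2)$ to $u_r$, as above.

Integration by parts against $e^{-(t-s)/\tau}$ shows that $-\dot\varrho_r$ contributes at most $3\sup|\varrho_r|$ to $u_r$. The system (12) and the set $C_2$ do not depend on $A_0$. Hence, once $\delta$ is small, $v$ is bounded independently of $A_0$, and this contribution is $O(1/A_0)$.

Now let $A_0$ run through the positive integers. For each value, choose $\delta$ so small that all the other errors are below $1/A_0$. Since $\chi(0)>0$, the continuous function $A_0\chi_\delta(0)/\delta$ tends to infinity as $\delta\to0$, so we may also require $c_0^*\in\mathbf Z$. Lemma 6 applies with the rotations $a_\omega\mapsto e^{\mathrm i\omega t/\delta^2}a_\omega$, which preserve $C_2$. The coordinates $((A_\omega),Y)$ are affine in $y$, so (14) is a model for large $A_0$.

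**Step 5.** Take $2y$ as a new variable, again denoted by $y$, and use $\tanh(y/2)=2\sigma(y)-1$. The model (14) becomes

$$\dot y_k=-\alpha_ky_k+g_0(y),\qquad \dot u_r=-\frac{u_r}\tau+g_r(y), \tag{22}$$

where each of $g_0,\dots,g_n$ is an integer plus a linear combination of the $\sigma(y_k)-\frac12$. Let $C$, $\gamma$ and $E(x)=(y(x),x)$ now refer to this model.

Since the $\alpha_k$ are distinct, there is an affine mapping $x\mapsto z_x\in L^\infty(0,\infty)$ with $\hat z_x(\alpha_k)=y_k(x)$ for all $k$. Choose $R>1+\sup|g_0|$ with $\|z_x\|_\infty\le R$ on $K$. Choose $0<\gamma'<\frac12$ with $2\gamma'\sqrt{m+n}\le\gamma$.

Apply Lemma 3 with $\Lambda=(1/\tau_+,1/\tau_-)$. We obtain disjoint finite sets of units $S_0,\dots,S_n$, with signs $e_j$ and time constants $\tau_j\in(\tau_-,\tau_+)$, such that

$$\Big|\sum_{j\in S_r}e_j\sigma(\hat z(1/\tau_j))-g_r(\hat z(\alpha_1),\dots,\hat z(\alpha_m))\Big|\le\gamma'\qquad(z\in\mathcal Z,\ 0\le r\le n). \tag{23}$$

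For each unit of $S_1\cup\dots\cup S_n$, add a further unit with the same time constant and the opposite sign. Then (23) for $r=0$ also holds with the sum taken over all $N$ units. This defines the uniform network (2).

Let $U$ be the set of states $(u,h)$ such that, for some $x\in K$,

$$(y(x),u)\in\operatorname{int}C,\qquad |h_j-\hat z_x(1/\tau_j)|<\gamma'/N\quad\text{for all }j.$$

This set is open, and (i) holds with the affine mapping $x\mapsto(\hat z_x(1/\tau_j))_j$.

Take a solution starting in $U$, and let $s(t)=\sum_je_j\sigma(h_j(t))$ be its common input. Extend $s$ to negative times by $s(-t)=z_x(t)$, and define the history $z^t(t')=s(t-t')$. For each $\lambda>0$,

$$\frac d{dt}\hat z^t(\lambda)=-\lambda\hat z^t(\lambda)+s(t).$$

Hence $|h_j(t)-\hat z^t(1/\tau_j)|<\gamma'/N$ for all $t\ge0$.

Put $y_k(t)=\hat z^t(\alpha_k)$. Whenever $z^t\in\mathcal Z$, inequality (23) gives $|s(t)-g_0(y(t))|\le2\gamma'$, and so $|s(t)|<R$. This applies at $t=0$, and it would apply at the first time when $|s(t)|=R$. Thus there is no such time, and $z^t\in\mathcal Z$ for all $t\ge0$.

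By (23), the curve $(y(t),u(t))$ satisfies each equation of (22) with error at most $2\gamma'$, for all time. It starts in $C$, so Lemma 5 gives (ii). Q.E.D.

**REMARKS.** Rescaling time shows that the weights $\pm1$ may be replaced by $\pm w$ for any prescribed $w>0$. The proof gives no useful bound on $N$ or on the size of $U$, and it requires finely adjusted time constants. Property (ii) says that the output is a pseudo-trajectory for all time. It does not assert closeness to a single trajectory on $[0,\infty)$.

*Proof of Theorem 2.* By symmetry, assume $J_{11}>0$.

**Step 1.** Apply Lemmas 4(a) and 5 to the model (14). We obtain a model

$$\dot y_k=-\alpha_ky_k+\sum_lg_l(y_l),\qquad \dot u_r=-\frac{u_r}\tau+\sum_lg_{rl}(y_l), \tag{24}$$

in which $g_l=\sigma^{\psi_l}$ and each $g_{rl}$ is a linear combination of translates of $\sigma$. Choose $c>0$ with $c\ge\Delta\max|\psi_l|$ for all $l$.

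Assign variables $y_0,y_1,\dots,y_m$ to population 1 and $y'_1,\dots,y'_m$ to population 2. For $0<\eta<1$, put $\alpha_0=\eta^{-2}$. Keep the output equation of (24), and consider

$$\dot y_k=-\alpha_ky_k+s_1,\qquad \dot y'_k=-\alpha_ky'_k+s_2,\qquad s_p=J_{p1}R_1+J_{p2}R_2, \tag{25}$$

where

$$R_1=\frac1{J_{11}}\Big(\frac{1-\eta}{\eta^2}y_0+\eta\sum_{l=1}^m\big(g_l(y_l)+cy_l\big)\Big),\qquad R_2=-\frac{\eta cJ_{11}}{J_{12}J_{21}}\sum_{l=1}^my'_l.$$

By (4) and Lemma 4(b), both $R_1$ and $R_2$ are sums of admissible functions of single variables.

Use the coordinates $Y=y_0/\eta^2$ and $v_k=y_k-J_{11}y'_k/J_{21}$. Then $s_1=Y+\eta W$, where $W=\sum_l(g_l(y_l)+cv_l)-Y$. Also $s_1-J_{11}s_2/J_{21}$ is a constant multiple of $R_2$. So, for $k\ge1$, system (25) becomes

$$\dot y_k=-\alpha_ky_k+Y+\eta W,\qquad \dot v_k=-\alpha_kv_k+O(\eta),\qquad \eta\dot Y=W.$$

The reduced system of Lemma 7 is (24) with the additional input $c\sum_lv_l$ to each $y_k$, together with $\dot v_k=-\alpha_kv_k$. Taking $v$ in a small ball, we see from Lemma 5 that it is a model. Hence (25) is a model for some $\eta>0$, which we fix. Let $C^+$ and $\gamma$ belong to this model.

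**Step 2.** For each variable $y$ of (25), approximate its admissible function on $C^+$ by a constant plus $w\sum_j\sigma(y+\theta_j)$, with the same small $w$ throughout. Let $\kappa_q$ be the sum of the constants for population $q$. If $y$ has rate $\alpha$ and belongs to population $p$, introduce for each $\theta_j$ a unit of that population with

$$\tau_j=1/\alpha,\qquad I_j=\alpha\theta_j+J_{p1}\kappa_1+J_{p2}\kappa_2.$$

In the same way, add to population 1 a unit for each translate occurring in the $g_{rl}$, and use its coefficient as an output weight. The number of these last units does not depend on $w$.

In the resulting network of pattern $J$,

$$\dot h_j=-\alpha(h_j-\theta_j)+\tilde s_p,\qquad \tilde s_p=\sum_qJ_{pq}\Big(\kappa_q+w\sum_{i\text{ in population }q}\sigma(h_i)\Big).$$

Given a solution and $x\in K$, define each variable $y(t)$ by $\dot y=-\alpha y+\tilde s_p$, with initial value taken from $E(x)$. The differences $h_j-\theta_j-y$ decay exponentially. The units added for the outputs change $\tilde s_p$ by $O(w)$.

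Thus, if the approximations are close enough and $w$ and the initial differences are small enough, these variables and $u$ satisfy the model (25) with error at most $\gamma$ on $C^+$. Lemma 5 gives (ii) on an open neighborhood of the initial states $u=x$, $h_j=y(0)+\theta_j$. These states are affine in $x$. Q.E.D.

*Proof of Theorem 3.* All solutions of (1) are bounded for $t\ge0$, and $\sigma'>0$. We use classical Lyapunov functions (Cohen & Grossberg, 1983; Hopfield, 1984; Forti & Tesi, 1995) and a cascade argument as in Hirsch (1989). There are three cases.

(a) Suppose $J_{12}J_{21}>0$. There are positive numbers $\pi_i$, constant on each population, for which $(\pi_iw_{ij})$ is symmetric. The function

$$V=-\frac12\sum_{i,j}\pi_iw_{ij}\sigma(h_i)\sigma(h_j)+\sum_i\pi_i\int_0^{h_i}\Big(\frac s{\tau_i}-I_i\Big)\sigma'(s)\,ds \tag{26}$$

satisfies $\dot V=-\sum_i\pi_i\sigma'(h_i)\dot h_i^2$. Hence every limit point of $h(t)$ is an equilibrium.

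(b) Suppose $J_{12}J_{21}<0$ and $J_{11},J_{22}\le0$. Choose positive $\pi_i$, constant on each population, with $\pi_iw_{ij}=-\pi_jw_{ji}$ for units in different populations. The quadratic form of $(\pi_iw_{ij})$ is then nonpositive. An equilibrium $h^*$ exists by Brouwer's theorem. The function $V=\sum_i\pi_i\int_{h_i^*}^{h_i}(\sigma(s)-\sigma(h_i^*))\,ds$ satisfies

$$\dot V\le-\sum_i\frac{\pi_i}{\tau_i}(h_i-h_i^*)\big(\sigma(h_i)-\sigma(h_i^*)\big).$$

So $h(t)\to h^*$.

(c) Suppose $J_{12}J_{21}=0$, say $J_{12}=0$. A single population $p$ with constant inputs has the Lyapunov function (26). It has finitely many equilibria, since they correspond to the roots in $[0,N]$ of the nontrivial analytic equation $R=\sum_i\sigma(\tau_i(wJ_{pp}R+I_i))$. Hence population 1 converges to an equilibrium.

Population 2 then obeys $\dot h=G(h)+o(1)$, where $G$ is the vector field of a single population with constant inputs. The corresponding function (26) satisfies $\dot V=-\sum_i\pi_i\sigma'(h_i)G_i(h)^2+o(1)$. If a value of $V$ is not taken at an equilibrium of $G$, then $V$ cannot cross it upward at late times. Only finitely many values are excluded, so $V$ converges. It is thus constant on the limit set, which is invariant and must consist of equilibria.

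In all cases $\dot h\to0$. Differentiating the output equation gives $\ddot u=-\dot u/\tau+o(1)$, so $\dot u\to0$. Hence the solution approaches the set of equilibria.

Finally, consider the planar system $\dot r=r(1-r^2)$, $\dot\vartheta=1$, with $K=\{\frac12\le r\le2\}$ and $T=\pi$. A realization within a small $\varepsilon$ would have a solution with $|u((k+1)T)-u(kT)|\ge1-\varepsilon$ for all $k$. This contradicts $\dot u\to0$. Q.E.D.

*Proof of Corollary 1.* Approximate the curve by a polynomial curve $f$. Apply Theorem 1 to $\dot x=f'(s)$, $\dot s=1$ with $K=\{(f(0),0)\}$, and discard the last output unit. Q.E.D.

*Proof of Corollary 2.* Use populations $p$ and $q$ as in the proof of Theorem 2, and give each other population any fixed number of units. These units change the inputs by $O(w)$, which is absorbed in Step 2 of that proof. Q.E.D.

## 7. CONCLUSIONS

We proved that universality of continuous time recurrent networks needs neither adjusted recurrent weights nor a rank that grows with the dimension. One common signal, excitatory and inhibitory units, and an arbitrarily small spread of time constants suffice. The bound on dimension by rank therefore depends on the time constants being exactly equal. For two populations, the sign condition (4) separates convergence from universality, with no intermediate case.

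Two problems remain. One is to find how many units a given accuracy requires. The other is to complete the classification for three or more populations, including the purely inhibitory patterns.
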